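# Globally Near-Optimal Parallelized Distributed MPC for Maneuvers from Rest under Non-Convex Coupled State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that improving reference trajectories in parallel can approach the global optimum of a non-convex distributed model predictive control (DMPC) problem. We consider dynamically decoupled nonlinear continuous-time subsystems that start at rest and have bounded speed and regular separable costs. They are subject to arbitrary Lipschitz coupled state constraints on a network of bounded doubling dimension. Our algorithm needs no centralized initialization and keeps every iterate feasible. Its finite-horizon cost is at most $1+\varepsilon$ times the global optimum of the centralized problem with coupled constraints tightened by $\rho$. For a fixed horizon, each subsystem uses information from a distance $O(1/(\rho\varepsilon))$, whatever the size of the network, and this order is optimal among deterministic schemes. The local problems are non-convex, and half of their best possible improvement must be found. Given a local terminal controller, the bound carries over to the closed loop. We construct such a controller for collision avoidance among fully actuated robots in free space, at any positive clearance.

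## 1 INTRODUCTION

Model predictive control (MPC) derives its guarantees on constraints, stability and performance from an optimization problem [2,3]. For multi-agent systems, this problem is typically large and non-convex. Collision avoidance alone divides the feasible maneuvers into many classes, according to who passes whom and on which side. A distributed controller must choose among them although no subsystem sees the whole network.

### 1.1 Distributed MPC and Global Optimality

Coupled state constraints can be handled by sequential schemes [4,5], or in parallel by keeping each subsystem near a reference trajectory [6]. Wiltz, Chen and Dimarogonas [1] showed that the references may be changed at every time step, for nonlinear decoupled dynamics and non-convex constraints. Their scheme starts from references that satisfy the constraints with a margin, obtained for example centrally. They note that good initial references are hard to find under non-convex constraints, and observe in simulations that repeated updates lower the cost. How close local updates can come to the centralized optimum remains open in their work. Recent schemes for collision avoidance [7,8] likewise concentrate on safety, feasibility and convergence.

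Iterative methods for non-convex problems converge to stationary points or local solutions [9,10]. The decay of sensitivities in graph-structured nonlinear programs also holds near a given solution [11]. Bounds against the global optimum under limited communication are known for convex problems, for example in networked online optimization [12], linear networked control [13] and max-min linear programming [14].

In combinatorial optimization, global guarantees follow from cutting a geometric instance into pieces [15,16] or from local search [17,18]. These arguments need a way to join solutions across a cut, such as soft couplings or a covering structure. General hard constraints provide none. Re-planning groups of agents is nevertheless a successful heuristic in multi-agent path finding [19].

### 1.2 Contributions

We show that a constraint margin, as used in [1], allows any two feasible plans from rest to be joined across a layer of bounded width. The subsystems in the layer postpone their departure by gradually varying amounts. Retiming fixed paths is a classical coordination technique [20]. Here it leads to the following results for decoupled subsystems that start at rest and satisfy the regularity conditions in Ass. 2.

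- On networks of bounded doubling dimension, the improvements available in bounded windows add up to almost the entire gap to the global optimum (Thm. 7).
- On such networks, a parallel algorithm comes within a factor $1+\varepsilon$ of the best finite-horizon plan with margin $\rho$. It uses information from a distance $O(1/(\rho\varepsilon))$ (Thm. 9). On arbitrary graphs, an additional factor $\log n$ for $n$ subsystems gives the same bound in expectation (Prop. 10).
- For deterministic schemes, the order $1/(\rho\varepsilon)$ is optimal. None of the margin, the start at rest and the condition on the network can be omitted (Thm. 14).
- A local terminal controller, however inefficient, yields a convergent closed loop with the same cost bound (Thm. 12). For collision avoidance among fully actuated robots in free space, we construct one and compete with all infinite-horizon motions of given clearance and bounded excursion (Thm. 16).

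To our knowledge, this is the first guarantee of global near-optimality under general non-convex coupled state constraints with communication independent of the network size. It concerns information and not computational effort, because the local problems remain non-convex.

Sec. 2 states the problem. Sec. 3 defines and analyzes the local optimization problems, and Sec. 4 presents the algorithm. Sec. 5 treats lower bounds and collision avoidance, and Sec. 6 concludes.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_Q^2=x^TQx$ and $t^+=\max\{t,0\}$. The Minkowski sum is $\oplus$. In a metric space, $B(y,R)$ is the closed ball with center $y$ and radius $R$.

## 2 Preliminaries

### 2.1 System Dynamics and Constraints

The subsystems $i\in\mathcal V=\{1,\dots,n\}$ have the nominal dynamics and uncoupled constraints

$$\dot x_i=f_i(x_i,u_i),\qquad x_i(0)=x_{0,i},\qquad x_i\in\mathcal X_i,\quad u_i\in\mathcal U_i, \tag{1}$$

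where $f_i$ is continuous and the sets are closed. Inputs are measurable and states are absolutely continuous. Each subsystem has a set of neighbors $\mathcal N_i$, and the neighbor relation is symmetric. We put $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. The coupled state constraints are

$$c_i(x)\le 0,\qquad\text{where}\quad |c_i(x)-c_i(x')|\le\max_{j\in\bar{\mathcal N}_i}\|x_j-x_j'\|. \tag{2}$$

Any finite collection of Lipschitz constraints takes this form after scaling and taking the maximum. No convexity is assumed. A state has *margin* $\mu\ge0$ if $x_i\in\mathcal X_i$ and $c_i(x)\le-\mu$ for all $i$.

### 2.2 Network Topology

**Assumption 1 (Network).** The subsystems are distinct points of a metric space $(\mathcal M,\operatorname{dist})$, and neighbors have distance at most $1$. There is an integer $\Delta$ such that, for every $R>0$, no ball of radius $5R$ contains more than $\Delta$ points with pairwise distances greater than $R$.

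This is a form of bounded doubling dimension. By a volume comparison, it holds with $\Delta=11^d$ in every subset of a $d$-dimensional normed space. Examples are chains and rectangular grids with the hop distance, and robots in $\mathbb R^d$.

The *data* of a subsystem are its location, dynamics, constraints, cost and initial state. A scheme has *information radius* $K$ if the trajectory of each subsystem depends only on the data within distance $K$ of it. For the hop distance, this corresponds to $K$ rounds of neighbor-to-neighbor communication with unrestricted message size.

### 2.3 Robustness and Tubes

Bounded disturbances are treated as in [1]. An auxiliary feedback keeps the actual state in a tube $x_i(t)\oplus\mathcal P_i$ around the nominal one; see [21] for a continuous-time construction. In that case, (1) and (2) denote the constraints after tightening for the tubes. Nominal feasibility then implies feasibility of the actual system. All costs below refer to nominal trajectories.

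### 2.4 Control Objective

Each subsystem has a continuous stage cost $l_i(x_i,u_i)$.

**Assumption 2 (Regularity).** There are constants $v,\kappa\ge1$ and continuously differentiable functions $q_i$ such that, on $\mathcal X_i\times\mathcal U_i$,

$$\|f_i\|\le v,\qquad 0\le q_i(x_i)\le l_i(x_i,u_i),\qquad |\nabla q_i^Tf_i|\le\kappa\, l_i .$$

**Assumption 3 (Start at Rest).** The state $x_0$ has margin $\rho\in(0,1]$. For each $i$, there is $\bar u_i\in\mathcal U_i$ with $f_i(x_{0,i},\bar u_i)=0$ and $l_i(x_{0,i},\bar u_i)\le\kappa\, q_i(x_{0,i})$.

**Remark 4.** Let $(\xi_i,u_{\xi_i})$ be a steady state, let $f_i$ be bounded and Lipschitz, and let

$$l_i=\|x_i-\xi_i\|_{Q_i}^2+\|u_i-u_{\xi_i}\|_{R_i}^2$$

with positive-definite weights. Then Ass. 2 holds with $q_i=\|x_i-\xi_i\|^2_{Q_i}$. For driftless systems with $u_{\xi_i}=0\in\mathcal U_i$, the conditions on $\bar u_i$ hold at every state.

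Fix a horizon $T\ge1$ and a terminal weight $\Gamma\ge0$. A *plan* $z=(x_i,u_i)_{i\in\mathcal V}$ is a solution of (1) on $[0,T]$. It has margin $\mu$ if all its states do. Its cost is

$$J(z)=\sum_{i\in\mathcal V}J_i(z_i),\qquad J_i(z_i)=\int_0^T l_i(x_i,u_i)\,dt+\Gamma q_i(x_i(T)).$$

Let $J_\mu^*$ be the infimum of $J$ over all plans with margin $\mu$. Our objective is a feasible plan of cost at most $(1+\varepsilon)J_\rho^*$, obtained with an information radius that does not depend on $n$. We abbreviate $q=\sum_iq_i$ and $l=\sum_il_i$.

## 3 Distributed MPC Problems

### 3.1 Local Optimization Problems

Let the reference $z$ be a plan of finite cost with margin $\mu$, and let $\sigma\in[0,\mu]$. For a center $y\in\mathcal M$ and $R\ge2$, define the *window* $\mathcal W_y=\mathcal V\cap B(y,2R)$. The local problem of this window is

$$G_y=\sup\big\{J(z)-J(w)\ \big|\ w\text{ is a plan with margin }\mu-\sigma,\ \ w_i=z_i\text{ for }i\notin\mathcal W_y\big\}. \tag{3}$$

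It is feasible because $w=z$ is allowed, so $0\le G_y<\infty$. It involves only data and references within distance $2R+2$ of $y$.

The centers are taken from an *$R$-net* $\mathcal Y$, that is, a maximal subset of $\mathcal M$ with pairwise distances greater than $R$. Every subsystem lies within distance $R$ of some center.

### 3.2 Delayed Reference Trajectories

For $\tau\in[0,T]$, let $z_i^\tau$ be the trajectory that applies $\bar u_i$ until time $\tau$ and $u_i(t-\tau)$ afterwards. Its state is $x_i((t-\tau)^+)$, and it satisfies (1). For $\tau=T$, the subsystem stays at $x_{0,i}$, whichever trajectory was delayed. The plan in which all subsystems do so is the *rest plan*. Define

$$\Lambda=1+2\kappa(\kappa T+\Gamma).$$

**Lemma 5.** *Under Ass. 2 and 3, $J_i(z_i^\tau)\le\Lambda J_i(z_i)$ for every plan $z$ and every $\tau\in[0,T]$.*

**PROOF.** Let $I=\int_0^Tl_i\,dt$ along $z_i$. The minimum of $q_i(x_i(t))$ is at most $I/T\le I$, and its total variation is at most $\kappa I$. Hence $q_i(x_i(t))\le2\kappa I$ for all $t$. In $z_i^\tau$, waiting costs at most $T\kappa q_i(x_{0,i})\le2\kappa^2TI$. Moving costs at most $I$, and the terminal cost is at most $2\kappa\Gamma I$. $\square$

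For $\mathcal S\subseteq\mathcal V$, define the *depth* $\delta_i=\operatorname{dist}(i,\mathcal V\setminus\mathcal S)$ and the boundary layer $\partial_b\mathcal S=\{i\in\mathcal S\mid\delta_i<b\}$. If $\mathcal S=\mathcal V$, all depths are infinite.

**Lemma 6 (Splicing).** *Let Ass. 2 and 3 hold, and let $z,z'$ be plans of finite cost with margin $\mu$. Let $0<\sigma\le\mu$ and $b=2vT/\sigma+2$. For every $\mathcal S\subseteq\mathcal V$, there is a plan $w$ with margin $\mu-\sigma$ that equals $z$ outside $\mathcal S$, equals $z'$ on $\mathcal S\setminus\partial_b\mathcal S$, and satisfies*

$$J(z)-J(w)\ge\sum_{i\in\mathcal S}\big(J_i(z_i)-J_i(z_i')\big)-\Lambda\sum_{i\in\partial_b\mathcal S}\big(J_i(z_i)+J_i(z_i')\big). \tag{4}$$

**PROOF.** If $\mathcal S=\mathcal V$, take $w=z'$. Otherwise, put $a=vT/\sigma$, so that $b=2a+2$, and define

$$\tau_i=\min\Big\{T,\ \frac\sigma v\delta_i,\ \frac\sigma v(b-\delta_i)^+\Big\},\qquad 
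w_i=\begin{cases}z_i^{\tau_i}&\text{if }\delta_i\le a+1,\\ (z_i')^{\tau_i}&\text{if }\delta_i>a+1.\end{cases}$$

The delay is zero if $\delta_i=0$ or $\delta_i\ge b$, which gives the two stated equalities. The delay is $T$ if $a\le\delta_i\le a+2$. In that range, both cases define the same trajectory.

Consider the constraint $c_i$. Every $j\in\bar{\mathcal N}_i$ satisfies $|\delta_j-\delta_i|\le1$, and thus $|\tau_j-\tau_i|\le\sigma/v$. Suppose that $\delta_i\le a+1$. Then $\delta_j\le a+2$, so $w_j=z_j^{\tau_j}$ for all $j\in\bar{\mathcal N}_i$. If $x$ denotes the state of $z$, the speed bound gives

$$\big\|x_j((t-\tau_j)^+)-x_j((t-\tau_i)^+)\big\|\le\sigma .$$

The state $x((t-\tau_i)^+)$ has margin $\mu$. By (2), $c_i\le-\mu+\sigma$ along $w$. If $\delta_i>a+1$, then $\delta_j>a$ for all $j\in\bar{\mathcal N}_i$, and the same argument applies with $z'$ in place of $z$.

Finally, Lemma 5 gives $J_i(w_i)\le\Lambda(J_i(z_i)+J_i(z_i'))$ on $\partial_b\mathcal S$. Summation over $\mathcal S$ yields (4). $\square$

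### 3.3 Guarantees of the Distributed MPC Problems

**Theorem 7.** *Let Ass. 1–3 hold, and let $z$ be a plan of finite cost with margin $\mu$. Let $0<\sigma\le\mu$, $b=2vT/\sigma+2$ and $R\ge b$, and let $\mathcal Y$ be an $R$-net. Then*

$$\sum_{y\in\mathcal Y}G_y\ \ge\ (1-\theta)J(z)-(1+\theta)J_\mu^*,\qquad\theta=\frac{2\Delta\Lambda b}{R}. \tag{5}$$

**PROOF.** Fix a plan $z'$ of finite cost with margin $\mu$. We partition $\mathcal V$ by balls of random radius, in the manner of [22]. Order the finitely many centers with nonempty windows, and draw $r$ uniformly from $[R,2R]$. Assign each subsystem to the first center $y$ for which it lies in $B(y,r)$. The resulting sets $\mathcal S_y\subseteq\mathcal W_y$ partition $\mathcal V$.

Suppose that $i$ lies in the boundary layer of its set. Then some $j$ with $\operatorname{dist}(i,j)<b$ belongs to another set, so some ball $B(y,r)$ contains exactly one of $i$ and $j$. For this center,

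$$|\operatorname{dist}(i,y)-r|\le b\qquad\text{and}\qquad\operatorname{dist}(i,y)\le3R.$$

At most $\Delta$ centers satisfy the second inequality. Each satisfies the first with probability at most $2b/R$. Thus $i$ lies in a boundary layer with probability at most $2\Delta b/R$.

For each $y$, the plan given by Lemma 6 for $\mathcal S_y$ is feasible in (3). Summing (4) over $y$ and taking expectations gives

$$\sum_yG_y\ge J(z)-J(z')-\theta\big(J(z)+J(z')\big).$$

Letting $J(z')$ tend to $J_\mu^*$ proves (5). $\square$

### 3.4 Discussion

Suppose that no window can improve the reference by spending the margin $\sigma$, and that $\theta<1$. Then (5) shows that the reference is globally optimal up to the factor $(1+\theta)/(1-\theta)$. This holds regardless of the shape of the constraints and the number of subsystems.

In [1], the margin absorbs a small deviation of each subsystem from its reference. In Lemma 6, it absorbs a small time lag between neighbors. Lags accumulate along the network, so the interior of a window can switch to an entirely different maneuver. Delays would violate a terminal constraint, which is why $J$ has only a terminal cost.

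The price is that (3) involves a group of subsystems and is non-convex. Its size is independent of $n$ if unit balls contain boundedly many subsystems, but it may still be expensive to solve. The constants below are large and have not been optimized.

## 4 Parallelized DMPC Algorithm

### 4.1 Initialization

Let $\varepsilon\in(0,1]$ be the desired accuracy.

*Step 1 (Accuracy levels):* Put $\alpha=1-1/(4\Delta)$ and $\varepsilon_m=\Lambda\alpha^m$. Let $M$ be the first index with $\varepsilon_M\le\varepsilon$. Then $1\le M\le\lceil4\Delta\ln(\Lambda/\varepsilon)\rceil$.

*Step 2 (Margins and radii):* For $m=0,\dots,M-1$, put

$$\sigma_m=\frac{\rho\,\alpha^{(M-1-m)/2}}{16\Delta},\quad b_m=\frac{2vT}{\sigma_m}+2,\quad\theta_m=\frac{\varepsilon_m}{4+2\varepsilon_m},\quad R_m=\frac{2\Delta\Lambda b_m}{\theta_m}.$$

*Step 3 (Windows):* Fix an $R_m$-net for each $m$. Two distinct centers *conflict* if their distance is at most $5R_m$. Each center has at most $\Delta-1$ conflicts, so we can assign colors $1,\dots,\Delta$ such that conflicting centers differ. This step depends on $\mathcal M$ and the constants, but not on the data of the subsystems.

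*Step 4 (Initial reference):* Let $z^0$ be the rest plan. It has margin $\rho$ and requires no communication.

### 4.2 Determination of Reference Trajectories

Each window proposes an improvement, and a non-conflicting set of proposals is accepted. The selection is the local-ratio rule for weighted independent sets [23].

---

**Algorithm 1** Reference Update

**Input** $z,\mu,\sigma,R$ and a colored $R$-net. **Output** $z^+$.

1. In parallel, each window selects from its local data a plan that is feasible in (3) and has gain $g_y\ge G_y/2$.
2. In increasing order of color, compute $r_y=\big(g_y-\sum_{y'}r_{y'}\big)^+$, where the sum is over conflicting centers of lower color.
3. In decreasing order of color, accept $y$ if $r_y>0$ and no conflicting center has been accepted.
4. Subsystems in accepted windows adopt the proposed trajectories. All others keep their references.

---

**Proposition 8.** *Under Ass. 1 and for $R\ge2$, the output $z^+$ has margin $\mu-\sigma$ and satisfies*

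$$J(z^+)\le J(z)-\frac1{2\Delta}\sum_yG_y .$$

*Each $z_i^+$ depends only on data and references within distance $15\Delta R$ of $i$.*

**PROOF.** Accepted windows are more than $R\ge2$ apart. Thus each set $\bar{\mathcal N}_i$ meets at most one of them, and the margin follows from (3). Since the cost is separable, the accepted gains add up.

For an accepted center, $g_y$ equals $r_y$ plus the values $r_{y'}$ of its conflicts of lower color. Every center with $r_{y'}>0$ is accepted or conflicts with an accepted center of higher color. Hence the accepted gains sum to at least $\sum_yr_y$. Moreover, each $g_y$ is at most the sum of $r_{y'}$ over $y$ and its conflicts. This gives $\sum_yg_y\le\Delta\sum_yr_y$ and proves the cost bound.

Step 1 uses information from a distance of at most $3R$. Steps 2 and 3 together pass it on at most $2\Delta$ times over a distance $5R$, and Step 4 over $2R$. The total is at most $15\Delta R$. $\square$

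Starting from $\mu_0=\rho$, we obtain $z^{m+1}$ from $z^m$ by Algorithm 1 with parameters $\mu_m,\sigma_m,R_m$, and put $\mu_{m+1}=\mu_m-\sigma_m$.

**Theorem 9.** *Let Ass. 1–3 hold. Then all references $z^0,\dots,z^M$ have margin $\rho/2$, their costs are non-increasing, and*

$$J(z^m)\le(1+\varepsilon_m)J_\rho^* .$$

*In particular, $J(z^M)\le(1+\varepsilon)J_\rho^*$. The information radius of the whole computation is at most*

$$K=\frac{10^5\,\Delta^4\Lambda^2vT}{\rho\,\varepsilon}. \tag{6}$$

**PROOF.** *Feasibility:* Since $1-\sqrt\alpha\ge1/(8\Delta)$, we have $\sum_{k\ge0}\alpha^{k/2}\le8\Delta$. Hence $\sum_m\sigma_m\le\rho/2$. The margins and the monotonicity follow from Prop. 8.

*Cost:* The rest plan is obtained by delaying any plan by $T$. Lemma 5 therefore gives $J(z^0)\le\Lambda J_\rho^*$, which proves the claim for $m=0$. Note that $R_m\ge b_m$ and $J^*_{\mu_m}\le J^*_\rho$. By Thm. 7 and Prop. 8,

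$$J(z^{m+1})\le J(z^m)-\frac{(1-\theta_m)J(z^m)-(1+\theta_m)J_\rho^*}{2\Delta}.$$

The right-hand side increases with $J(z^m)$. Inserting the induction hypothesis and $\theta_m(2+\varepsilon_m)=\varepsilon_m/2$ yields

$$J(z^{m+1})\le\Big(1+\varepsilon_m-\frac{\varepsilon_m}{4\Delta}\Big)J_\rho^*=(1+\varepsilon_{m+1})J_\rho^* .$$

*Information radius:* We have $b_m\le4vT/\sigma_m$ and $1/\theta_m\le6\Lambda/\varepsilon_m$. By the choice of $M$, also $\varepsilon_m>\varepsilon\alpha^{-(M-1-m)}$. Therefore

$$R_m\le\frac{768\,\Delta^2\Lambda^2vT}{\rho\varepsilon}\,\alpha^{(M-1-m)/2}.$$

By Prop. 8, the radius is at most $15\Delta\sum_mR_m$, which is bounded by (6). $\square$

Without Ass. 1, the splicing argument still gives a logarithmic radius.

**Proposition 10.** *Let Ass. 2 and 3 hold on any connected neighbor graph with $n\ge2$ and the hop distance. Using a random partition drawn in advance, one parallel step yields a plan that always has margin $\rho/2$ and has expected cost at most $(1+\varepsilon)J^*_\rho$. Its information radius is $O(\Lambda^2vT\ln n/(\rho\varepsilon))$.*

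**PROOF.** Let $\sigma=\rho/2$, $b=2vT/\sigma+2$ and $R=64\Lambda^2b\ln n/\varepsilon$. By [24, Lemma 3.1], every $n$-point metric space has a random partition into sets of diameter at most $R$ such that each ball of radius $b\le R/8$ lies in a single set with probability at least $n^{-16b/R}$. Hence each subsystem lies in a boundary layer with probability at most $16b\ln n/R=\varepsilon/(4\Lambda^2)$.

Starting from the rest plan $z$, each set re-plans its members of depth greater than $2$, subject to margin $\rho/2$. No constraint is affected by two sets. For any $z'$ of finite cost with margin $\rho$, the plan of Lemma 6 is admissible, because it leaves all members of depth at most $2$ at rest. Since $J(z)+J(z')\le2\Lambda J(z')$, (4) shows that the optimal gains have expected sum at least $J(z)-(1+\varepsilon/2)J^*_\rho$.

Let each set realize at least the fraction $1-\varepsilon/(2\Lambda)$ of its optimal gain. This loses at most $\varepsilon J(z)/(2\Lambda)\le\varepsilon J_\rho^*/2$ in total. $\square$

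### 4.3 Distributed MPC Algorithm

To continue beyond the horizon, we need a terminal controller. It may be discontinuous and inefficient, but it must be local.

**Assumption 11 (Terminal Controller).** There are $r_f\ge0$ and a rule that continues every plan with margin $\rho/2$ to $[T,\infty)$. The continuation satisfies (1) and (2) and costs at most $\Gamma q(x(T))$. Its $i$-th component depends only on the data and the states at time $T$ within distance $r_f$ of $i$.

---

**Algorithm 2** Distributed MPC for Subsystem $i$

1. Before moving, take part in the $M$ reference updates.
2. On $[0,T]$, follow $z_i^M$ with the auxiliary feedback.
3. From time $T$ on, follow the continuation of Ass. 11 with the auxiliary feedback.

---

Let $J_\infty=\int_0^\infty l\,dt$ be the resulting nominal cost. The time spent in Step 1 is not charged. Let $V_\rho(x)$ be the infimal infinite-horizon cost over all trajectories from $x$ with margin $\rho$.

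**Theorem 12.** *Let Ass. 1–3 and 11 hold. Then Algorithm 2 has information radius at most $K+r_f$ and satisfies all constraints at all times. Moreover,*

$$J_\infty\le(1+\varepsilon)J_\rho^*,\qquad q(x(t))\le2\kappa(\kappa T+\Gamma)\,q(x_0),\qquad \lim_{t\to\infty}q(x(t))=0 .$$

*Suppose in addition that $\Gamma\ge1$, that $V_\rho\le\Gamma q$ wherever $V_\rho$ is finite, and that $T\ge\Gamma\ln(\kappa\Gamma/\varepsilon)$. Then $J_\infty\le(1+\varepsilon)^2V_\rho(x_0)$.*

**PROOF.** The radius, feasibility and $J_\infty\le J(z^M)\le(1+\varepsilon)J^*_\rho$ follow from Thm. 9 and Ass. 11.

*Convergence:* Along any trajectory of finite cost, $q$ and its time derivative are integrable by Ass. 2. Hence

$$q(x(t))\to0\qquad\text{and}\qquad q(x(t))\le\kappa\int_t^\infty l\,ds . \tag{7}$$

The rest plan shows that $J_\rho^*\le(\kappa T+\Gamma)q(x_0)$. Together with (7), this gives the bound on $q$.

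*Infinite horizon:* We use the usual cost-controllability argument [3]. Assume that $V_\rho(x_0)<\infty$, and let $\zeta>0$. Take a trajectory with margin $\rho$ and cost at most $V_\rho(x_0)+\zeta$, and let $W(t)$ be its cost after time $t$. By the principle of optimality,

$$W(t)\le V_\rho(x(t))+\zeta\le\Gamma q(x(t))+\zeta\le-\Gamma\dot W(t)+\zeta$$

almost everywhere. Thus $W(T)\le e^{-T/\Gamma}W(0)+\zeta$. By (7), the restriction of this trajectory to $[0,T]$ is a plan of cost at most $W(0)+\kappa\Gamma W(T)$. Letting $\zeta\to0$ gives $J_\rho^*\le(1+\varepsilon)V_\rho(x_0)$. $\square$

For the costs in Remark 4, the actual states therefore converge to $\xi_i\oplus\mathcal P_i$.

**Remark 13.** During Step 2, Algorithm 1 may be repeated on the remaining horizon with $\mu=\rho/2$ and $\sigma=0$. The current reference is always feasible and the cost cannot increase. Such online updates need further communication and preserve the other conclusions of Thm. 12.

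## 5 Examples

### 5.1 Performance Limits

Consider subsystems that must pass a wedge on its left or its right. Let $x_i=(p_i,h_i)\in\mathbb R^2$, $x_{0,i}=0$, $T=1$, $\Gamma=0$, and

$$\dot x_i=u_i\in[-1,1]^2,\qquad\mathcal X_i=\{0\le h_i\le|p_i|\le1\},$$

$$c_i=\tfrac12\max_{j\in\mathcal N_i}|p_i-p_j|-\rho,\qquad l_i=q_i=(p_i-\beta_i)^2+(h_i-4)^2 .$$

Here $\beta_i\in\{-\beta,\beta\}$ with $\beta=120\varepsilon\le1$. Ass. 2 and 3 hold with $v=2$ and $\kappa=1$. A scheme may know the graph and all data except the signs of the $\beta_i$, which are local. We call a deterministic scheme *successful* if, for every choice of signs, it returns a plan that satisfies (2) and costs at most $(1+\varepsilon)J^*_\rho$.

**Theorem 14.** *Let $0<\varepsilon\le1/120$ and $0<\rho\le1/8$, and let $K\ge1$ be an integer.*

1. *A successful scheme of information radius $K$ on the chain of $4K$ subsystems requires $K\ge10^{-4}/(\rho\varepsilon)$.*
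2. *If instead $\rho=0$, or if the subsystems cannot wait because $\dot h_i=1$ is imposed, no such scheme exists for any $K$.*
3. *If $\varepsilon$ is below an absolute constant, there are arbitrarily large $3$-regular graphs on which a successful scheme requires $K\ge\log_2(n/12)$.*

**PROOF.** Put $\bar p_i=\int_0^1p_i\,dt\in[-\frac12,\frac12]$ and $J_0=38/3+\beta^2<14$. Since $0\le h_i\le|p_i|\le t\le1$, expanding the cost gives

$$J_i\ge J_0+4\int_0^1(t-|p_i|)\,dt-2\beta_i\bar p_i\ge J_0-\beta . \tag{8}$$

The two plans in which all subsystems follow $(t,t)$ or all follow $(-t,t)$ have margin $\rho$. Thus $J^*_\rho\le nJ_0$, and $J^*_\rho\le n(J_0-\beta)$ if all signs agree. A successful scheme therefore has two properties.

(a) *If all signs are positive, fewer than $n/4$ subsystems have $\bar p_i\le1/4$.* Each such subsystem exceeds the cost $J_0-\beta$ by at least $\beta/2=60\varepsilon$, while the total excess is at most $14\varepsilon n$. The symmetric statement holds for negative signs.

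(b) *For any signs, at most $268\varepsilon n$ subsystems are undecided, meaning $|\bar p_i|\le1/4$.* For an undecided subsystem, let $t_0$ be the last zero of $p_i$. Then $\int_0^{t_0}|p_i|\le t_0^2/4$. If $t_0\le1/2$, it follows that $\int_0^1|p_i|\le|\bar p_i|+t_0^2/2\le3/8$. Otherwise, $\int_0^1|p_i|\le t_0^2/4+(1-t_0)^2/2\le3/8$. By (8), $J_i\ge J_0-\beta+1/2$. The total excess over $n(J_0-\beta)$ is at most $(\beta+14\varepsilon)n=134\varepsilon n$, which proves (b).

*Claim 1:* Give the first half of the chain positive signs and the second half negative signs. The first $K$ subsystems behave as if all signs were positive, so one of them has $\bar p_i>1/4$ by (a). Likewise, one of the last $K$ has $\bar p_j<-1/4$. The values of $\bar p$ at neighbors differ by at most $2\rho$. Hence at least $1/(4\rho)-1\ge1/(8\rho)$ subsystems are undecided. By (b), $K\ge1/(8576\rho\varepsilon)$.

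*Claim 2:* Property (a) still gives the subsystems $i$ and $j$ above. If $\rho=0$, all $p_i$ must coincide, which is a contradiction. If $\dot h_i=1$, then $p_i=t$ or $p_i=-t$, and (2) forces a common choice. This is again a contradiction.

*Claim 3:* There are $\gamma>0$ and arbitrarily large $3$-regular graphs in which every set $\mathcal A$ with $|\mathcal A|\le n/2$ has at least $\gamma|\mathcal A|$ outside neighbors [25]. Suppose that $3\cdot2^K\le n/4$, and let $\mathcal A=\{i\mid\bar p_i>1/4\}$. Change the signs from positive to negative, one at a time. By (a), $|\mathcal A|$ starts above $3n/4$ and ends below $n/4$. Each change affects at most $3\cdot2^K$ subsystems, so at some point $n/4\le|\mathcal A|\le n/2$. All outside neighbors of $\mathcal A$ are undecided. This contradicts (b) if $\varepsilon<\gamma/1072$. $\square$

Thus (6) has the optimal order in $\rho$ and $\varepsilon$ jointly.

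### 5.2 Collision Avoidance Constraints

Consider robots with states $x_i=(p_i,\psi_i)$, positions $p_i\in\mathbb R^d$, $d\ge2$, and

$$\dot x_i=F_i(x_i)u_i,\qquad l_i=\|x_i-\xi_i\|_{Q_i}^2+\|u_i\|_{R_i}^2 .$$

The matrices $F_i(x_i)$, the positive-definite weights, and all their inverses are uniformly bounded. The sets $\mathcal U_i$ are uniformly bounded and contain a fixed ball around the origin. The omni-directional robots in [1] are of this type. The only state constraints are $\|p_i-p_j\|\ge d^{\min}>0$ for $i\ne j$. We regard $d$, $d^{\min}$ and the above bounds as fixed, and write $p_i^\xi$ for the target positions.

We first construct the terminal controller. Reconfiguration in a time independent of $n$ is known for well-separated disks [26]. Here we need an arbitrarily small clearance, locality, and a cost proportional to $q$.

**Lemma 15.** *Let $d^{\min}\le s<s'\le d^{\min}+1$ and $D\ge1$. Suppose that $\|x_i-\xi_i\|\le D$ for all $i$, and that both the positions and the target positions have pairwise distances at least $s'$. Then the robots can reach $\xi$ by a time $T_0$, at cost at most $\Gamma_0q(x)$, while keeping distances at least $s$. The motion of each robot depends only on the robots within distance $r_0$. The constants $T_0,\Gamma_0,r_0$ are independent of $n$ and polynomially bounded in $D$ and $1/(s'-s)$.*

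**PROOF.** The robots can follow any path whose speed is below a fixed constant, so it suffices to describe paths. Choose the unit of length such that $s=1$. Fix $\eta\in(0,1/4]$, of order $s'-1$, with $(1-2\eta)(s'-2\eta)\ge1$.

*Step 1 (Small errors):* During a common time $O(D)$, each robot moves $\psi_i$ linearly to its target. Each robot with $\|p_i-p_i^\xi\|\le\eta$ does the same with its position. This costs $O(D)q(x)$ and keeps distances at least $s'-2\eta$. Call the other robots *active*. From now on, $p_i$ denotes the position after this step.

*Step 2 (Opening streets):* Tile $\mathbb R^d$ by half-open cubes of side $L=C(D+1)/\eta$, with a large constant $C$. Call a cube *busy* if it contains the position or the target of an active robot. Let $\Phi$ contract each cube toward its center by the factor $1-\eta$. In each coordinate, $\Phi(p)-(1-\eta)p$ is a non-decreasing function of that coordinate. Hence every convex combination of $\Phi$ and the identity multiplies distances by at least $1-\eta$.

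Let $\omega(p)\in[0,1]$ equal $1$ within distance $2\sqrt dL$ of the positions and targets of active robots. Beyond that, let it decrease to zero with slope $\eta/(\sqrt dL)$ in the distance. For $t\in[0,1]$, put

$$\Psi_t(p)=p+t\,\omega(p)\big(\Phi(p)-p\big).$$

Since $\|\Phi(p)-p\|\le\sqrt dL$, we obtain

$$\|\Psi_t(p)-\Psi_t(p')\|\ge(1-2\eta)\|p-p'\| .$$

The robots can thus move safely from $p_i$ to $\Psi_1(p_i)$, and at the end from $\Psi_1(p_i^\xi)$ to $p_i^\xi$. The maps $\Psi_t$ keep each point in its cube. It remains to connect the two contracted formations, which agree outside the busy cubes.

In busy cubes and those touching them, $\Psi_1=\Phi$. Call the contracted cube the *core*. The *street* is the closed cube minus the interior of the core enlarged by $1$ on every side. The *parking spots* are the points of $3\mathbb Z^d$ in the street at distance at least $2$ from its boundary. For large $C$, each street has at least $c_d\eta L^d$ spots, where $c_d>0$ depends only on $d$.

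*Step 3 (Sweeping the busy cubes):* A robot that starts in a busy cube has its target in the same or a touching busy cube. To *pick up* such a robot means to move it to the first free spot of its target cube. To *deliver* it means to move it from there to $\Phi(p_i^\xi)$. Robots not yet picked up are *waiting*. Let $\chi(p)\in[0,L)$ be the first coordinate of $p$ relative to its cube. Left and right refer to this coordinate.

In stage $0$, pick up the robots with $\chi(p_i)\ge L-D$, from right to left. In stage $k=1,\dots,\lceil L\rceil$, first pick up the waiting robots with $\chi(p_i)<k+D+4$, from left to right. Once all cubes have done so, deliver the remaining robots with $\chi(p_i^\xi)<k$, from left to right.

A robot due for delivery has already been picked up. Indeed, if its start and target cubes have the same first index, then $\chi(p_i)<k+D$. Otherwise, $\chi(p_i)\ge L-D$ or $\chi(p_i)\le D$. Similarly, a robot that is parked during stage $k$ satisfies one of these last two inequalities or $k-1-D\le\chi(p_i)<k+D+4$. By a volume comparison, each cube needs $O((D+1)L^{d-1})$ spots. These are available if $C$ is large.

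Next, we check that each move is safe. Within a core, the delivered robots are always at least $2$ to the left of the waiting ones, because $4(1-\eta)\ge2$. The leftmost waiting robot can therefore move one unit to the left. This does not reduce its distance to any waiting robot. Its first coordinate then differs by at least $1$ from that of every other robot in the core, so it can reach the street parallel to the second axis. Stage $0$ uses the mirror image of this maneuver, and a delivery is the time reversal of that mirror image.

The streets of touching cubes form a connected set with paths of length $O(L)$. The unit balls around occupied spots are disjoint and lie inside the streets. Detouring along their boundaries lengthens a path by at most a factor $\pi/2$.

Finally, let the cubes take turns according to their indices modulo $4$, and let each move one robot per time slot. Simultaneous moves are then separated by a full cube.

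*Step 4 (Bounds):* There are $O(L)$ stages with $O(L^d)$ slots of duration $O(L)$ each. Each move is determined by the situation within distance $O(L)$, and $\omega$ by the robots within $O(L/\eta)$. This bounds $T_0$ and $r_0$ polynomially.

After Step 1, only robots within distance $O(L/\eta)$ of an active robot incur any cost. There are $O((L/\eta)^d)$ of them per active robot, and each pays $O(T_0(D+vT_0)^2)$. Every active robot contributes at least a constant times $\eta^2$ to $q(x)$. This gives $\Gamma_0$. $\square$

**Theorem 16.** *Consider the robots above, and let $\rho,\varepsilon\in(0,1]$ and $D\ge1$. Suppose that $\|x_{0,i}-\xi_i\|\le D$, and that both the initial and the target positions have pairwise distances at least $d^{\min}+\rho$. Let $V$ be the infimal infinite-horizon cost over all motions that keep distances at least $d^{\min}+\rho$ and errors $\|x_i-\xi_i\|\le D$.*

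*Then Algorithm 2, with suitable parameters, keeps all distances at least $d^{\min}+\rho/8$, reaches $\xi$ in finite time, and satisfies*

$$J_\infty\le(1+\varepsilon)V .$$

*Each robot needs only the data of the robots that start within a fixed range. This range and the arrival time are independent of $n$ and polynomially bounded in $D$, $1/\rho$ and $1/\varepsilon$.*

**PROOF.** Put $\varepsilon'=\varepsilon/3$. Let $T_0,\Gamma_0$ be given by Lemma 15 for $s=d^{\min}+\rho/2$, $s'=d^{\min}+\rho$ and $D$. Choose $T=1+T_0+\Gamma_0/\varepsilon'$.

Declare two robots neighbors if they start within distance $2vT+d^{\min}+\rho$. Other pairs keep distance at least $d^{\min}+\rho$ on $[0,T]$. With this length as the unit, the initial positions satisfy Ass. 1 in $\mathcal M=\mathbb R^d$. Let

$$c_i=\tfrac12\max_{j\in\mathcal N_i}\big(d^{\min}-\|p_i-p_j\|\big),$$

with $c_i=-1$ if $\mathcal N_i$ is empty. We run the algorithm with margin $\rho/4$ and accuracy $\varepsilon'$. Its references then keep distances at least $d^{\min}+\rho/4$. Lemma 15 with $s=d^{\min}+\rho/8$, $s'=d^{\min}+\rho/4$ and error bound $D+vT$ provides the weight $\Gamma$ and the controller of Ass. 11. Safety, arrival and the polynomial bounds follow from this lemma and Thms. 9 and 12.

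Now take any motion of finite cost $W$ in the definition of $V$. Since $\int_0^\infty q\,dt\le W$, there is a time $t\le\Gamma_0/\varepsilon'$ with $\Gamma_0q(x(t))\le\varepsilon'W$. At that time, switch to the motion from the first application of Lemma 15, and then stay at $\xi$. This gives a plan with margin $\rho/4$, zero terminal cost, and total cost at most $(1+\varepsilon')W$. Hence $J^*_{\rho/4}\le(1+\varepsilon')V$. By Thm. 12,

$$J_\infty\le(1+\varepsilon')^2V\le(1+\varepsilon)V .\qquad\square$$

The bound $D$ on the errors restricts the initial state and the competing motions. The computed motion may exceed it.

## 6 Conclusion

For decoupled subsystems that start at rest, a constraint margin allows any two plans to be spliced by delays. On networks of bounded doubling dimension, parallel re-planning in bounded windows therefore approaches the global optimum of the tightened finite-horizon problem, without convexity or a central initialization. The required information radius has the optimal order $1/(\rho\varepsilon)$. Local terminal controllers extend the guarantee to the closed loop, and they exist for collision avoidance among fully actuated robots in free space. Dynamic couplings and efficient solvers for the window problems are not covered.
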